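# A short proof of the breakdown bounds for Cauchy regression-scale estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the lower bounds of Mizera and Müller (2002) for the explosion and implosion breakdown points of the Cauchy estimator of regression and scale. As in their work, the estimator is defined by global minimization, the design is fixed, and only the responses are contaminated. The design and the positive tuning constant are arbitrary. For data with a positive scale estimate, the argument also gives the exact implosion breakdown point.

**Key Words.** Breakdown point, Cauchy likelihood, explosion, fixed design, implosion, regression and scale.

## 1. Introduction

Let observations $y=(y_1,\dots,y_N)^\top$ follow the linear model

$$y=X\beta+\epsilon,$$

with parameter $\beta\in\mathbb R^p$, errors $\epsilon\in\mathbb R^N$ of unknown scale, and a fixed design $X=(x_1,\dots,x_N)^\top\in\mathbb R^{N\times p}$. The finite sample breakdown point measures how many of the responses must be replaced to make an estimator degenerate. It depends on the design and the data through two counts,

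$$\mathcal N(X):=\max_{\beta\ne0}\#\{n:\ x_n^\top\beta=0\},\qquad \mathcal N(y,X):=\max_{\beta}\#\{n:\ y_n=x_n^\top\beta\}.$$

Müller (1995) showed that no regression equivariant estimator has a breakdown point above

$$\frac1N\left\lfloor\frac{N-\mathcal N(X)+1}{2}\right\rfloor. \tag{1.1}$$

Mizera and Müller (1999) proved that the Cauchy estimator reaches this value when the scale is known. For unknown scale, Mizera and Müller (2002, Theorems 4 and 6) studied the Cauchy estimator with a tuning constant $K>0$. They bounded its explosion and implosion breakdown points from below by

$$\frac1N\min\left\{\frac K2,\ N-\frac K2-\mathcal N(X)\right\}
\quad\text{and}\quad
\frac1N\min\left\{N-\frac K2-\mathcal N(y,X),\ N-\frac K2-\mathcal N(X)\right\}, \tag{1.2}$$

respectively, the latter for data with a positive scale estimate. Their proof follows sequences of contaminated samples through three propositions. The first of these distinguishes five regimes for the growth of the regression and scale estimates, and the other two have two cases each.

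We know of no other proof of (1.2). He et al. (2000) treat weighted t-type estimators with outliers in the regressors. Gagnon and Hayashi (2023) study the posterior distribution in Student regression as outliers recede along linear paths. Miao et al. (2026) find the threshold for scale explosion in a family containing the Cauchy loss, but with $\beta$ held fixed.

The proof in this note needs no sequences and no growth regimes. It starts from the fact that at most $K/2$ residuals exceed a fixed multiple of the estimated scale. Linear algebra turns this into a lower bound for $\widehat\sigma$, and into an upper bound for $\|\widehat\beta\|$ that is linear in $\widehat\sigma$. One application of the Cauchy–Schwarz inequality then bounds $\widehat\sigma$ from above.

The ingredients have precedents. Comparing an M-estimate of scale with a quantile of the residuals is a device from the theory of S-estimators (Rousseeuw and Yohai 1984). Bounds like those of Proposition 1 are customary in robust regression; see Rousseeuw and Leroy (1987, Chapter 3) and Hamura (2023, Lemmas 4.1 and 4.2). The use of the scale equation and the comparison with the parameter value $(0,1)$ are taken from Mizera and Müller (2002), who make that comparison in one of their five regimes. The simplification lies in establishing the linear bound first, after which a single comparison covers all contaminated samples.

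Section 2 introduces the estimator and verifies that it exists. Section 3 proves (1.2) and shows that the term $\mathcal N(X)$ is not needed in the implosion bound. Section 4 contains closing remarks. None of the proofs relies on a cited result.

## 2. Cauchy regression-scale estimators

Fix $K>0$. For $(\beta,\sigma)\in\Theta:=\mathbb R^p\times(0,\infty)$, put

$$D_K(\beta,\sigma,y,X):=\sum_{n=1}^N\log\left(1+\left(\frac{y_n-x_n^\top\beta}{\sigma}\right)^2\right)+K\log\sigma .$$

For $K=N$ this is the negative Cauchy log-likelihood, up to an additive constant. Differentiation in $\sigma$ shows that every minimizer satisfies the scale equation

$$\sum_{n=1}^N\chi\left(\frac{y_n-x_n^\top\beta}{\sigma}\right)=\frac K2,\qquad\text{where }\chi(u):=\frac{u^2}{1+u^2}. \tag{2.1}$$

The counts $\mathcal N(X)$ and $\mathcal N(y,X)$ enter the lower bounds through the following fact. Throughout, $\|\cdot\|$ is the Euclidean norm.

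**Proposition 1** (Large subsets). *Given $y$ and $X$, there is $c>0$ such that for all $\beta\in\mathbb R^p$ and all $S\subset\{1,\dots,N\}$:*

*(i) if $\#S>\mathcal N(X)$, then $\max_{n\in S}|x_n^\top\beta|\ge c\|\beta\|$;*

*(ii) if $\#S>\mathcal N(y,X)$, then $\max_{n\in S}|y_n-x_n^\top\beta|\ge c$.*

**Proof.** There are finitely many sets $S$, so it suffices to find a constant for each. In (i), the maximum vanishes only at $\beta=0$. It is therefore a norm on $\mathbb R^p$, and all such norms are equivalent. In (ii), the vector $(y_n)_{n\in S}$ lies outside the linear subspace $\{(x_n^\top\beta)_{n\in S}:\beta\in\mathbb R^p\}$, and so has a positive distance from it. □

The next proposition ensures that the estimator is always defined.

**Proposition 2** (Existence). *If $\mathcal N(y,X)<N-\frac K2$, then $D_K(\cdot,\cdot,y,X)$ attains its minimum on $\Theta$.*

**Proof.** Let $h:=N-\mathcal N(y,X)$. By Proposition 1(ii), every $\beta$ leaves at least $h$ residuals of absolute value at least $c$. Hence

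$$D_K(\beta,\sigma,y,X)\ge h\log(1+c^2/\sigma^2)+K\log\sigma .$$

Since $2h>K>0$, the right side tends to $\infty$ both as $\sigma\to0$ and as $\sigma\to\infty$. On the set where $D_K\le D_K(0,1,y,X)$, the scale thus stays in a compact subinterval of $(0,\infty)$. Consequently the residuals, and with them $X\beta$, are bounded there. As $D_K$ is a continuous function of $(X\beta,\sigma)$, and $X\beta$ ranges over a closed subspace, the minimum is attained. □

The following definition is that of Mizera and Müller (2002).

**Definition 1.** If $\mathcal N(y,X)<N-\frac K2$, the *Cauchy estimates* at $y$ are the minimizers of $D_K(\cdot,\cdot,y,X)$ on $\Theta$. Otherwise, they are the pairs $(\beta,0)$ for which $y_n=x_n^\top\beta$ holds for at least $N-\frac K2$ indices. The resulting estimator is denoted by $C=(\widehat\beta,\widehat\sigma)$.

## 3. Breakdown points

Let $B(y,M)$ be the set of all $z\in\mathbb R^N$ that differ from $y$ in at most $M$ coordinates.

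**Definition 2** (Breakdown point). The explosion and implosion breakdown points are

$$\epsilon^\infty(C,y,X):=\frac1N\min\Big\{M:\ \sup_{z\in B(y,M)}\|C(z,X)\|=\infty\Big\},$$

$$\epsilon^0(C,y,X):=\frac1N\min\Big\{M:\ \inf_{z\in B(y,M)}\widehat\sigma(z,X)=0\Big\},$$

where the supremum and the infimum include all Cauchy estimates at each $z$. The smaller of the two numbers is the breakdown point $\epsilon^*(C,y,X)$.

Both lower bounds rest on one observation: an estimate computed from contaminated data fits many of the original responses to within a multiple of its own scale.

**Proposition 3** (Well-fitted observations). *There is $\lambda>0$, depending only on $K$, such that for every Cauchy estimate $(\beta,\sigma)$ at any $z\in B(y,M)$, the set $S:=\{n:\ |y_n-x_n^\top\beta|\le\lambda\sigma\}$ satisfies*

$$\#S\ge N-\frac K2-M .$$

**Proof.** Since $\chi(u)$ increases to $1$ with $|u|$, we can choose $\lambda$ with $(\lfloor K/2\rfloor+1)\,\chi(\lambda)>K/2$. Then at most $K/2$ indices satisfy $|z_n-x_n^\top\beta|>\lambda\sigma$. For $\sigma>0$ this follows from (2.1) applied to $z$, and for $\sigma=0$ it is part of Definition 1. Among the remaining indices, at most $M$ have $z_n\ne y_n$. □

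**Theorem 4** (Explosion breakdown point). *For all $y$, $X$ and $K>0$,*

$$\epsilon^\infty(C,y,X)\ge\frac1N\min\left\{\frac K2,\ N-\frac K2-\mathcal N(X)\right\}.$$

*The right side equals $\frac12-\frac{\mathcal N(X)}N$ for $K=N$, and $\frac12-\frac{\mathcal N(X)}{2N}$ for $K=N-\mathcal N(X)$.*

**Proof.** Let $M<\min\{\frac K2,\,N-\frac K2-\mathcal N(X)\}$, and let $(\beta,\sigma)$ be a Cauchy estimate at some $z\in B(y,M)$. The set $S$ of Proposition 3 has more than $\mathcal N(X)$ elements, so Proposition 1(i) gives

$$c\|\beta\|\le\max_{n\in S}|x_n^\top\beta|\le\|y\|+\lambda\sigma. \tag{3.1}$$

It remains to bound $\sigma$, and for this we may assume that $\sigma\ge1$. Put $u_n:=(z_n-x_n^\top\beta)/\sigma$. Exponentiating the inequality $D_K(\beta,\sigma,z,X)\le D_K(0,1,z,X)$ yields

$$\sigma^K\le\prod_{n=1}^N\frac{1+z_n^2}{1+u_n^2}. \tag{3.2}$$

A factor with $z_n=y_n$ is at most $1+y_n^2$. For the other factors, of which there are at most $M$, apply the Cauchy–Schwarz inequality:

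$$z_n^2=(x_n^\top\beta+\sigma u_n)^2\le\big((x_n^\top\beta)^2+\sigma^2\big)(1+u_n^2).$$

Each of them is therefore at most $1+(x_n^\top\beta)^2+\sigma^2$. By (3.1) and $\sigma\ge1$, this is at most $L\sigma^2$, where $L:=2+c^{-2}(\|y\|+\lambda)^2\max_n\|x_n\|^2$. Hence (3.2) implies

$$\sigma^{K-2M}\le L^M\prod_{n=1}^N(1+y_n^2).$$

The right side does not depend on $z$ or on the estimate, and $K>2M$. Thus $\sigma$ is uniformly bounded, and by (3.1) so is $\beta$. □

**Theorem 5** (Implosion breakdown point). *If $\widehat\sigma(y,X)>0$, that is, if $\mathcal N(y,X)<N-\frac K2$, then*

$$\epsilon^0(C,y,X)=\frac1N\left\lceil N-\frac K2-\mathcal N(y,X)\right\rceil .$$

*In particular, the second bound in (1.2) holds.*

**Proof.** If $M<N-\frac K2-\mathcal N(y,X)$, the set $S$ of Proposition 3 has more than $\mathcal N(y,X)$ elements. Proposition 1(ii) then gives $\sigma\ge c/\lambda$ for every estimate at every $z\in B(y,M)$.

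Conversely, let $M=\lceil N-\frac K2-\mathcal N(y,X)\rceil$, so that $M\le N-\mathcal N(y,X)$. Take $\beta$ that fits $\mathcal N(y,X)$ responses exactly, and replace $M$ of the others by $x_n^\top\beta$. By Definition 1, $(\beta,0)$ is an estimate at the new sample. □

It remains to combine the two theorems and to compare them with (1.1).

**Corollary 6** (Overall breakdown point and optimal tuning).

*(i) If $\mathcal N(y,X)\le\mathcal N(X)$, then the bound of Theorem 4 also holds for $\epsilon^*(C,y,X)$.*

*(ii) If $K=N-\mathcal N(X)>0$, then $\epsilon^\infty(C,y,X)$ equals (1.1). If in addition $\mathcal N(y,X)\le\mathcal N(X)$, then so does $\epsilon^*(C,y,X)$.*

**Proof.** (i) We may assume that the bound is positive. Then $\mathcal N(y,X)\le\mathcal N(X)<N-\frac K2$, and Theorems 4 and 5 apply.

(ii) Let $M:=\lceil (N-\mathcal N(X))/2\rceil$, so that (1.1) equals $M/N$. Breakdown points are multiples of $1/N$, so the lower bounds follow from Theorem 4 and (i).

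The upper bound is the usual equivariance argument behind (1.1), which we repeat for completeness. Choose $v\ne0$ orthogonal to $\mathcal N(X)$ design points, and split the other indices into two groups of size at most $M$. Form $z$ by adding $t\,x_n^\top v$ to $y_n$ on the first group. Both $z$ and $z-tXv$ lie in $B(y,M)$. If $(\beta,\sigma)$ is an estimate at $z$, then $(\beta-tv,\sigma)$ is an estimate at $z-tXv$. One of the two has norm at least $|t|\,\|v\|/2$, and $t$ is arbitrary. □

## 4. Conclusion

Global minimality enters the lower bounds only once, in (3.2). The bound (3.1) and the protection against implosion need nothing beyond the scale equation. Under the same restrictions on $M$, they therefore hold for all of its solutions, including local minima of $D_K$.

The condition $\mathcal N(y,X)\le\mathcal N(X)$ in Corollary 6, which Mizera and Müller (2002) also use, cannot be dropped, and it can fail for continuous data. In the location model with $N\ge3$ distinct observations, $\mathcal N(X)=0$ and $\mathcal N(y,X)=1$. For $K=N$, Theorems 4 and 5 then give $\epsilon^*(C,y,X)=(\lceil N/2\rceil-1)/N$. When implosion is counted, the value $1/2$ that they report for this model is thus the limit as $N\to\infty$.
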